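# Nested Stair Preconditioners Are Within a Factor of Six of the Sparsest for Positive Definite Block Tridiagonal Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel solvers for trajectory optimization precondition a symmetric positive definite (SPD) block tridiagonal matrix $S$ with an explicit sparse matrix $M\approx S^{-1}$, such as the symmetric stair of Bu and Plancher. We ask how small the condition number of $MS$ can be when both the entries and the sparsity pattern of $M$ are chosen freely for the given $S$. We show that it suffices to nest stair eliminations, that is, to run incomplete cyclic reduction. For every such $S$, $k+1$ levels give a condition number no larger than that of any SPD $M$ with at most $2^k$ nonzero blocks per block row, wherever those blocks lie. Given rational $S$ and a rational target condition number above one, we also find in polynomial time a preconditioner that meets the target with at most six times as many nonzero blocks as the sparsest SPD matrix that does. The constants do not depend on the horizon, the block size, or the conditioning of $S$. With larger constants, versions of the row-wise comparison hold for outlying eigenvalues, low-rank corrections, and factored and nonsymmetric preconditioners.

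## I. Introduction

Direct methods for trajectory optimization spend much of their time on linear systems $S\lambda=\gamma$ in which $S$ is SPD and block tridiagonal. On a GPU these systems are often solved by the preconditioned conjugate gradient (PCG) method. The preconditioner is stored as an explicit sparse matrix $M\approx S^{-1}$, so that applying it is a single parallel product [1], [2]. Bu and Plancher [1] introduced a block tridiagonal choice, the symmetric stair, and showed that it improves on the additive stair. Yang et al. [3] placed it in a polynomial family and proved it optimal within that family.

Neither result says how good a sparse preconditioner can be. A nonzero block of $M$ may link any two time steps, so there are exponentially many patterns. An irregular or long-range pattern fitted to $S$ might be far better than any local construction.

We prove that, up to a constant factor in sparsity, this never happens. A *nested stair* eliminates all but a set of separating time steps and applies block Jacobi or the symmetric stair to what remains. The construction is classical, and our contribution is its comparison with arbitrary patterns. For every SPD block tridiagonal $S$ we prove the following.

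1. **Row budgets.** Separators at any uniform spacing $L\ge 2s-1$ give a condition number no larger than that of any SPD $M$ with at most $s$ nonzero blocks per block row (Theorem 4.3).
2. **Total budgets.** For rational data and any rational target $\kappa>1$, a polynomial-time algorithm meets the target with at most six times the fewest nonzero blocks of any SPD preconditioner that meets it (Theorem 4.4).
3. **Other preconditioners.** At spacing $O(s)$, similar comparisons hold when outlying eigenvalues or low-rank corrections are allowed, and for factored and nonsymmetric preconditioners (Theorems 4.5 and 4.6, Corollary 4.7).

All results assume exact arithmetic and count nonzero blocks rather than scalar entries. They compare spectra, except for Corollary 5.2, which concerns actual PCG runs.

## II. Background and Related Work

### A. Direct Trajectory Optimization

Consider $n$ time steps with linearized dynamics $x_{k+1}=A_kx_k+B_ku_k$, states in $\mathbb R^m$, and SPD cost Hessians $Q_k,R_k$. Write $\|x\|_A^2=x^\top Ax$. Eliminating the primal variables from the KKT system leaves, up to sign, the matrix $S$ with

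$$
\|\lambda\|_S^2=\sum_{k=1}^{n}\Big(\|\lambda_k-A_k^\top\lambda_{k+1}\|_{Q_k^{-1}}^2+\|B_k^\top\lambda_{k+1}\|_{R_k^{-1}}^2\Big),\qquad \lambda_{n+1}=0. \tag{1}
$$

Only Corollary 5.3 uses this form. Elsewhere $S$ is any SPD block tridiagonal matrix with $n\times n$ blocks of size $m\times m$. Subscripts refer to blocks.

### B. Parallel Preconditioners

For SPD $M$, let $\kappa(MS)$ be the ratio of the extreme eigenvalues of $MS$. The standard bound on PCG iterations is proportional to $\sqrt{\kappa(MS)}$. We call a matrix *$s$-sparse* if each block row has at most $s$ nonzero blocks.

Write $S=D+O$, where $D$ is the block diagonal. The left stair $\Psi_l$ has the even block rows of $S$ and the odd block rows of $D$, and $\Psi_r=\Psi_l^\top$. Their inverses have the same patterns. The symmetric stair of [1] is

$$
\Phi_{sym}^{-1}=\Psi_l^{-1}+\Psi_r^{-1}-D^{-1}=D^{-1}-D^{-1}OD^{-1}. \tag{2}
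$$

Incomplete cyclic reduction was analyzed by Heller [4], and Rodrigue and Wolitzer [5] built preconditioners from cyclic reduction. Their bounds assume block diagonal dominance. Complete reduction gives parallel direct solvers; see [6] for a recent GPU factorization.

### C. Optimal Preconditioners

The closest earlier results concern diagonal patterns. Forsythe and Straus [7] proved that Jacobi is the best diagonal preconditioner for two-cyclic matrices. Eisenstat, Lewis and Schultz [8] extended this to blocks, which covers our $S$. Van der Sluis [9] and Demmel [10] proved approximate versions for general matrices.

For a prescribed pattern, the best entries can be computed numerically [11], [12]. Factored sparse approximate inverses minimize related measures on a prescribed pattern [13], [14]. The pattern itself is usually chosen heuristically [12], [15]. Decay bounds for $S^{-1}$ [16] show that a sufficiently wide band works, but do not compare it with other patterns. We know of no earlier constant-factor guarantee against all patterns.

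## III. Nested Stair Preconditioners

Let $T=\{t_1<\dots<t_K\}\subseteq\{1,\dots,n\}$ be a set of *separators*, with complement $\bar T$. Its *gaps* are the integer intervals $[t_j,t_{j+1}]$. Its *cells* are $[1,t_1),[t_1,t_2),\dots,[t_K,n]$. We write $T_L$ for the multiples of $L$ in $\{1,\dots,n\}$.

Let $\hat S_T=S_{TT}-S_{T\bar T}S_{\bar T\bar T}^{-1}S_{\bar TT}$ be the Schur complement on $T$. Define $H$ by $(Hv)_T=v$ and $(Hv)_{\bar T}=-S_{\bar T\bar T}^{-1}S_{\bar TT}v$, and let $Z$ be $S_{\bar T\bar T}^{-1}$ padded with zeros. The range of $H$ is $S$-orthogonal to the vectors supported on $\bar T$, and block elimination gives

$$
\begin{gathered}
\hat S_T^{-1}=(S^{-1})_{TT},\qquad S^{-1}=Z+H\hat S_T^{-1}H^\top,\\
\|v\|_{\hat S_T}=\|Hv\|_S=\min\{\|x\|_S:x_T=v\}.
\end{gathered} \tag{3}
$$

The matrix $\hat S_T$ is block tridiagonal. Its block between consecutive separators $a<b$ is

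$$
O_{ab}=S_{ab}-S_{aU}S_{UU}^{-1}S_{Ub},\qquad U=\{a+1,\dots,b-1\}. \tag{4}
$$

This block depends on $a$ and $b$, but not on the rest of $T$.

Write $\hat S_T=\hat D+\hat O$ with $\hat D$ its block diagonal. The *nested stair* and the *nested symmetric stair* are

$$
\begin{aligned}
\Phi_T^{-1}&=Z+H\hat D^{-1}H^\top,\\
\Phi_{T,sym}^{-1}&=Z+H(\hat D^{-1}-\hat D^{-1}\hat O\hat D^{-1})H^\top.
\end{aligned} \tag{5}
$$

For $T=T_1$ these are block Jacobi and (2). For empty $T$ both equal $S^{-1}$.

The name comes from the following identity, in which the odd blocks are listed first:

$$
S^{-1}=\Psi_r^{-1}\begin{bmatrix}D_{odd}&0\\0&D_{even}\hat S_{T_2}^{-1}D_{even}\end{bmatrix}\Psi_l^{-1}. \tag{6}
$$

Using (6) recursively $k$ times and approximating the last inverse gives (5) for $T_{2^k}$. We call this *$k$ levels*. The levels halve in size, so setup costs $O(nm^3)$ operations and each application costs $O(nm^2)$, both in $O(k+1)$ parallel stages.

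The matrices (5) can also be assembled explicitly. The matrix $Z$ couples only indices in the same cell, and each block column of $H$ is supported on two adjacent cells. Hence $\Phi_T^{-1}$ couples only equal or adjacent cells. If the cells have sizes $\ell_j$, its number of nonzero blocks is at most

$$
\sum_j\ell_j^2+2\sum_j\ell_j\ell_{j+1}\le 3\sum_j\ell_j^2. \tag{7}
$$

For the same reason, $\Phi_{T_L}^{-1}$ is $3L$-sparse.

### A. Eigenvalues

Let $J=\operatorname{diag}(I,-I,I,\dots)$ alternate signs along $T$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the positive eigenvalues of $\hat B=\hat D^{-1/2}\hat O\hat D^{-1/2}$, followed by zeros. The next lemma carries the eigenvalue pairing of [1] over to general $T$.

**Lemma 3.1.** *The eigenvalues of $\Phi_T^{-1}S$ other than $1$ are $1\pm\sigma_j$, for the positive $\sigma_j$. Those of $\Phi_{T,sym}^{-1}S$ other than $1$ are $1-\sigma_j^2$, each taken twice. Both preconditioners are SPD, and for nonempty $T$,*

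$$
\kappa_T:=\kappa(\Phi_T^{-1}S)=\frac{1+\sigma_1}{1-\sigma_1}=\max_{v\ne0}\frac{\|Jv\|_{\hat S_T}^2}{\|v\|_{\hat S_T}^2}, \tag{8}
$$

$$
\kappa(\Phi_{T,sym}^{-1}S)\le\frac1{1-\sigma_1^2}=\frac{(\kappa_T+1)^2}{4\kappa_T}. \tag{9}
$$

*Proof.* For any $X$, the matrix $(Z+HXH^\top)S$ fixes vectors supported on $\bar T$ and maps $Hv$ to $HX\hat S_Tv$. For the two choices in (5), $X\hat S_T$ is similar to $I+\hat B$ and to $I-\hat B^2$. Since $J\hat BJ=-\hat B$, the spectrum of $\hat B$ is symmetric about zero. Since $I+\hat B\succ0$, we have $\sigma_1<1$. The last equality in (8) follows from $J\hat S_TJ=\hat D-\hat O$. ∎

If $T$ has no gaps, both preconditioners equal $S^{-1}$ and $\kappa_T=1$. We omit this trivial case from later proofs.

The next lemma is the argument of [7], [8], applied to a Schur complement.

**Lemma 3.2.** *If $M$ is SPD and $M_{TT}$ is block diagonal, then $\kappa_T\le\kappa(MS)$.*

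*Proof.* Let $\alpha\le\beta$ be the extreme eigenvalues of $MS$, so that $\alpha S^{-1}\preceq M\preceq\beta S^{-1}$. Restricting to $T$ gives $\alpha\hat S_T^{-1}\preceq M_{TT}\preceq\beta\hat S_T^{-1}$. Since $JM_{TT}J=M_{TT}$, we get $\alpha\hat S_T^{-1}\preceq\beta J\hat S_T^{-1}J$. Inverting gives $J\hat S_TJ\preceq(\beta/\alpha)\hat S_T$, and (8) applies. ∎

### B. The Cost of Reversing a Sign

By (3) and (8), we can bound $\kappa_T$ by reversing the sign of a vector once in each gap without adding much energy. We are free to choose where in the gap this happens. Call any interval $[a,b]$ with $a<b$ a *window*, and define the quadratic form

$$
c_{ab}(x)=-4\,x_a^\top O_{ab}\,x_b .
$$

**Lemma 3.3.** *Choose one window $[a_j,b_j]$ in each gap $[t_j,t_{j+1}]$ of $T$. Then for every $x$,*

$$
\|Jx_T\|_{\hat S_T}^2\le\|x\|_S^2+\sum_jc_{a_jb_j}(x).
$$

*Proof.* First consider one window $[a,b]$. Let $T'=\{i:i\le a\text{ or }i\ge b\}$, with extension matrix $H'$. Write $x=w+H'x_{T'}$, where $w$ vanishes on $T'$. Let $J'$ negate the blocks $i\ge b$, and set $\tilde x=w+H'J'x_{T'}$.

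Then $\tilde x_i=x_i$ for $i\le a$ and $\tilde x_i=-x_i$ for $i\ge b$. The only block of $\hat S_{T'}$ that couples the two sides is $O_{ab}$. By $S$-orthogonality,

$$
\|\tilde x\|_S^2=\|x\|_S^2+c_{ab}(x).
$$

Now apply this operation to the chosen windows in turn. Each operation multiplies the two endpoint values of any other chosen window by a common sign, so it leaves that window's cost unchanged. The final vector equals $Jx_T$ on $T$ and has energy $\|x\|_S^2+\sum_jc_{a_jb_j}(x)$. The claim follows from (3). ∎

The forms $c_{ab}$ can be negative, and we will need nonnegative upper bounds for them. We use the following standard fact.

**Splitting fact.** *A positive semidefinite block tridiagonal matrix with at least two blocks is a sum of positive semidefinite matrices, one supported on each pair of consecutive indices.*

For a definite matrix this follows from the block columns of its block bidiagonal Cholesky factor. The semidefinite case follows by taking a limit, since the summands stay bounded.

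**Lemma 3.4.** *For each gap $[a,b]$ of $T$ there is a quadratic form $q_{ab}^T$ in $(x_a,x_b)$ such that, for all $x$,*

$$
q_{ab}^T(x)\ge0,\qquad q_{ab}^T(x)\ge c_{ab}(x),\qquad\sum_{\text{gaps }[a,b]}q_{ab}^T(x)\le(\kappa_T-1)\|x\|_S^2.
$$

*Proof.* The matrix $\sigma_1\hat D+\hat O$ is positive semidefinite. By the splitting fact, its quadratic form is a sum over gaps of nonnegative forms

$$
x_a^\top X_{ab}x_a+2x_a^\top O_{ab}x_b+x_b^\top X'_{ab}x_b .
$$

Set $q_{ab}^T(x)=2(x_a^\top X_{ab}x_a+x_b^\top X'_{ab}x_b)$. The first two properties follow from nonnegativity. Since $(1-\sigma_1)\hat D\preceq\hat S_T$,

$$
\sum q_{ab}^T(x)=2\sigma_1\|x_T\|_{\hat D}^2\le\frac{2\sigma_1}{1-\sigma_1}\|x_T\|_{\hat S_T}^2\le(\kappa_T-1)\|x\|_S^2.\qquad∎
$$

## IV. Optimality Among All Sparsity Patterns

Lemma 3.2 does not apply to a fixed separator set, since $M$ may place its nonzero blocks exactly between those separators. We therefore apply it to a random set adapted to $M$. Averaging produces a fractional family of cheap windows, which Lemma 3.3 can then use for any sufficiently coarse $T$.

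For weights $p\in(0,1]^n$ and an interval $G$, write $p(G)=\sum_{i\in G}p_i$. Call $p$ *$\kappa$-admissible* if every window $[a,b]$ has a number $f_{ab}\in[0,1]$ and a quadratic form $q_{ab}$ in $(x_a,x_b)$ such that

$$
\sum_{[a,b]\subseteq G}f_{ab}\ge p(G)-1\quad\text{for every interval }G, \tag{10}
$$

$$
q_{ab}(x)\ge0\quad\text{and}\quad q_{ab}(x)\ge f_{ab}\,c_{ab}(x)\quad\text{for all }x, \tag{11}
$$

$$
\sum_{a<b}q_{ab}(x)\le(\kappa-1)\|x\|_S^2\quad\text{for all }x. \tag{12}
$$

**Lemma 4.1.** *Let $M$ be SPD, with $d_i$ nonzero blocks in block row $i$ and $\kappa(MS)\le\kappa$. Then the weights $p_i=1/d_i$ are $\kappa$-admissible.*

*Proof.* We use the random independent set from the standard proof of the Caro–Wei bound [17]. Order the indices uniformly at random. Let $V$ contain each $i$ that precedes every $j\ne i$ with $M_{ij}\ne0$. Since $M_{ii}\neq 0$, we have $\Pr[i\in V]=1/d_i$. The matrix $M_{VV}$ is always block diagonal, so $\kappa_V\le\kappa$ by Lemma 3.2.

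Let $f_{ab}$ be the probability that $[a,b]$ is a gap of $V$. Any interval $G$ contains at least $|V\cap G|-1$ gaps of $V$, and taking expectations gives (10).

Take $q^V_{ab}$ from Lemma 3.4 when $[a,b]$ is a gap of $V$, and zero otherwise. Then $q_{ab}=\mathbb E\,q_{ab}^V$ satisfies (11) and (12). Here we use that $c_{ab}$ does not depend on $V$. ∎

**Lemma 4.2.** *If $p$ is $\kappa$-admissible and $p(G)\ge2$ for every gap $G$ of $T$, then $\kappa_T\le\kappa$.*

*Proof.* Fix $v$ and let $x=Hv$. For each gap $G$, (10) gives $F_G:=\sum_{[a,b]\subseteq G}f_{ab}\ge1$. By (11),

$$
\min_{[a,b]\subseteq G}c_{ab}(x)\le\frac1{F_G}\sum_{[a,b]\subseteq G}f_{ab}c_{ab}(x)\le\sum_{[a,b]\subseteq G}q_{ab}(x).
$$

Choose a minimizing window in each gap. No window lies in two gaps, so Lemma 3.3 and (12) give

$$
\|Jv\|_{\hat S_T}^2\le\|x\|_S^2+\sum_{a<b}q_{ab}(x)\le\kappa\|x\|_S^2=\kappa\|v\|_{\hat S_T}^2 .
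$$

Now apply (8). ∎

### A. Row Budgets

**Theorem 4.3.** *Let $S$ be SPD and block tridiagonal. Let $M$ be SPD, with $d_i$ nonzero blocks in block row $i$, and put $\kappa=\kappa(MS)$. If $\sum_{i\in G}1/d_i\ge2$ for every gap $G$ of $T$, then*

$$
\kappa(\Phi_T^{-1}S)\le\kappa,\qquad\kappa(\Phi_{T,sym}^{-1}S)\le\frac{(\kappa+1)^2}{4\kappa}.
$$

*In particular, both bounds hold for $T=T_L$ and every $s$-sparse SPD $M$ whenever $L\ge2s-1$.*

*Proof.* Combine Lemmas 4.1 and 4.2 with (9), whose right side increases with $\kappa_T\geq 1$. A gap of $T_L$ contains $L+1\ge2s$ indices, which gives the last claim. ∎

For $s=1$ this is the theorem of [8] for block tridiagonal matrices. For $s=2^k$ it says that $k+1$ levels suffice.

The spacing is best possible up to a factor of two. Given $L<s$, let $S$ be the direct sum of identity matrices and an irreducible scalar SPD tridiagonal matrix on the indices $L,\dots,2L$. Then $M=S^{-1}$ is $s$-sparse, while $O_{L,2L}\ne0$ and so $\kappa_{T_L}>1$.

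### B. The Sparsest Preconditioner

Let $E(S,\kappa)$ be the fewest nonzero blocks in any SPD $M$ with $\kappa(MS)\le\kappa$. The pattern is unrestricted, and some rows may be dense.

**Theorem 4.4.** *Given a rational SPD block tridiagonal $S$ and a rational $\kappa>1$, one can compute in polynomial time a set $T$ such that $\kappa(\Phi_T^{-1}S)\le\kappa$ and $\Phi_T^{-1}$ has at most $6E(S,\kappa)$ nonzero blocks.*

*Proof.* We solve a convex relaxation and round it, in the spirit of filtering [18].

*Relaxation.* Minimize $\sum_id_i$ over $(d,p,f,q)$, subject to (10)–(12) and

$$
\begin{bmatrix}d_i&1\\1&p_i\end{bmatrix}\succeq0,\qquad p_i\le1,\qquad d_i\le4n,\qquad0\le f_{ab}\le1 .
$$

By (4), this is a semidefinite program with rational data of polynomial size. By Lemma 4.1 its value is at most $E(S,\kappa)$.

The feasible set is bounded. It has the strictly feasible point

$$
p_i=\frac1{2n},\qquad d_i=3n,\qquad f_{ab}=\eta^2,\qquad q_{ab}(x)=\eta(\|x_a\|^2+\|x_b\|^2)
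$$

for a small $\eta>0$ of polynomial bit length. Around this point we thus have an inscribed and an enclosing ball whose radii have polynomial bit length. Given such a point and radii, a rational feasible solution within any prescribed additive error of optimal can be found in polynomial time [19, Thm. 1.1]. We obtain a $\kappa$-admissible $p$ with $\sum_i1/p_i\le E(S,\kappa)+\frac1{10}$.

*Rounding.* Put $t_1=1$. Let $t_{j+1}$ be the least index with $p([t_j,t_{j+1}])\ge2$, and stop when none exists. Lemma 4.2 gives $\kappa_T\le\kappa$.

Every cell $C$ has $p(C)<2$, so Cauchy–Schwarz gives $|C|^2\le2\sum_{i\in C}1/p_i$. Therefore

$$
\sum_j\ell_j^2\le2\sum_i1/p_i. \tag{13}
$$

By (7), $\Phi_T^{-1}$ has at most $6E(S,\kappa)+0.6$ nonzero blocks. This number is an integer, which completes the proof. ∎

### C. Clustering and Low-Rank Corrections

A preconditioner may cluster most eigenvalues and leave a few outliers. It may also contain a dense low-rank term, such as a coarse correction. The comparison extends to both cases.

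**Theorem 4.5.** *Let $M$ be symmetric and $s$-sparse, and let $Y$ be symmetric of rank $r_1$. Suppose that all but $r_2$ eigenvalues of $(M+Y)S$, counted with multiplicity, lie in $[\alpha,\beta]$, where $0<\alpha\le\beta$. Put $r=r_1+r_2$ and $T=T_L$ with $L\ge4s$. Then*

$$
\sigma_{r+1}\le\frac{\beta-\alpha}{\beta+\alpha}.
$$

*Hence the eigenvalues of $\Phi_{T,sym}^{-1}S$ lie in $[4\alpha\beta/(\alpha+\beta)^2,\,1]$, apart from at most $r$ equal pairs.*

*Proof.* Put $\kappa=\beta/\alpha$, and let $\nu(\cdot)$ count negative eigenvalues. This count is subadditive and does not increase on passing to a principal submatrix. The hypothesis gives

$$
\nu(M-\alpha S^{-1})+\nu(\beta S^{-1}-M)\le r_2+\nu(-Y)+\nu(Y)=r. \tag{14}
$$

Haxell's theorem [20] states that, given disjoint vertex sets of size at least $2s$ in a graph of maximum degree at most $s$, one can choose pairwise nonadjacent vertices, one from each set. Apply it to the block graph of $M$, with two such sets in each $[t_j,t_{j+1})$. We obtain a set $V$, consisting of two points $a_j<b_j$ from each $[t_j,t_{j+1})$, for which $M_{VV}$ is block diagonal.

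Let $J'$ be a block diagonal sign matrix on $V$ that changes sign from $a_j$ to $b_j$, but not from $b_j$ to $a_{j+1}$. Restrict both matrices in (14) to $V$, conjugate the second by $J'$, and add them. The terms $M_{VV}$ cancel, so

$$
\nu(\kappa J'\hat S_V^{-1}J'-\hat S_V^{-1})\le r .
$$

For SPD matrices, simultaneous diagonalization gives $\nu(B^{-1}-A^{-1})=\nu(A-B)$. Thus $\nu(\kappa\hat S_V-J'\hat S_VJ')\le r$. For $x$ in a subspace of codimension at most $r$, it follows that

$$
\sum_jc_{a_jb_j}(x)=\|J'x_V\|_{\hat S_V}^2-\|x_V\|_{\hat S_V}^2\le(\kappa-1)\|x\|_S^2 .
$$

Take $x=Hv$ and apply Lemma 3.3. We get $\|Jv\|_{\hat S_T}^2\le\kappa\|v\|_{\hat S_T}^2$ on a subspace of codimension at most $r$. Hence $\hat B$ has at most $r$ eigenvalues below $-(\kappa-1)/(\kappa+1)$. Its spectrum is symmetric, and Lemma 3.1 finishes the proof. ∎

### D. Factored and Nonsymmetric Preconditioners

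Factored approximate inverses and additive Schwarz methods have the form $M=\Gamma\Gamma^\top$, where $\Gamma$ has sparse columns. The product may be much denser than the factor, so this case needs its own argument.

**Theorem 4.6.** *Let $M=\Gamma\Gamma^\top$ be SPD, where $\Gamma$ has any number of columns, each nonzero in at most $s$ blocks. Put $\kappa=\kappa(MS)$ and $T=T_L$ with $L\ge9s$. Then*

$$
\kappa_T\le(1+\sqrt\kappa)^2,\qquad\kappa(\Phi_{T,sym}^{-1}S)\le\kappa+1 .
$$

*Proof.* Scale $M$ so that $\lambda_{\max}(MS)=1$. Then $\|\Gamma w\|_S\le\|w\|$ for all $w$. Fix $v$, and put $x=Hv$ and $y=\Gamma^\top M^{-1}x$. We have $\Gamma y=x$ and $\|y\|^2=x^\top M^{-1}x\le\kappa\|x\|_S^2$.

Apply the splitting fact to $S$. For a gap $G$, let $|x|_G^2$ be the sum of the terms supported in $G$. Then $|\cdot|_G$ is a seminorm, and $\|x\|_S^2$ is the sum of the $|x|_G^2$ and of the terms outside $[t_1,t_K]$.

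We reverse the sign of each column at a point where it vanishes, chosen by correlated sampling as in [21]. In a gap $G=[t_j,t_{j+1}]$, draw $i_1,i_2,\dots$ independently and uniformly from $[t_j,t_{j+1})$. Assign each column to the first $r$ for which it vanishes at $i_r$. Such an $r$ exists almost surely, since $s<L$.

Let $y^{G,r}$ keep the entries of $y$ assigned to $r$ and set the others to zero. Put $z^r=\Gamma y^{G,r}$, so that $\sum_rz^r=x$. Since $z^r$ vanishes at $i_r$, negating it to the right of $i_r$ preserves $|z^r|_G$. Let $x^G$ be the sum of these modified vectors. It equals $x_{t_j}$ at $t_j$ and $-x_{t_{j+1}}$ at $t_{j+1}$. Using $z^1=x-\sum_{r\ge2}z^r$, we get

$$
|x^G|_G\le\sum_{r\ge1}|z^r|_G\le|x|_G+2\sum_{r\ge2}\|y^{G,r}\| .
$$

Join the vectors $x^G$ with alternating signs, and extend by $\pm x$ outside $[t_1,t_K]$. The result equals $Jv$ on $T$. By (3) and Minkowski's inequality,

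$$
\|Jv\|_{\hat S_T}\le\|x\|_S+2\sum_{r\ge2}\Big(\sum_G\|y^{G,r}\|^2\Big)^{1/2}. \tag{15}
$$

Suppose a column is nonzero at $s_G$ of the $L$ sampling positions of $G$, so that $\sum_Gs_G\le s$. For $r\ge2$, the expected number of gaps that assign it to $r$ is at most

$$
\sum_G(s_G/L)^{r-1}\le(s/L)^{r-1}\le9^{1-r}.
$$

Taking expectations in (15) and using Jensen's inequality gives

$$
\|Jv\|_{\hat S_T}\le\|x\|_S+2\sum_{r\ge2}3^{1-r}\|y\|\le(1+\sqrt\kappa)\|v\|_{\hat S_T}.
$$

This proves the first bound. The second follows from $\kappa_T\le4\kappa$ and (9). ∎

**Corollary 4.7.** *Let $M$ be invertible and $s$-sparse, but possibly nonsymmetric or indefinite. Let $\chi$ be the ratio of the extreme singular values of $S^{1/2}MS^{1/2}$. If $L\ge18s$, then $\kappa(\Phi_{T_L,sym}^{-1}S)\le\chi^2+1$.*

*Proof.* Let $S=CC^\top$ with $C$ block bidiagonal. Each column of $\Gamma=M^\top C$ is nonzero in at most $2s$ blocks, and $\kappa(\Gamma\Gamma^\top S)=\chi^2$. Apply Theorem 4.6. ∎

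The square is the natural scale here, because the standard iteration bounds for MINRES and for CG on the normal equations are proportional to $\chi$.

## V. Consequences for Parallel Trajectory Optimization

We first compare parallel application times. Consider circuits in which each gate reads two vectors in $\mathbb R^m$ and outputs a linear function of them. The number of gates, their wiring, and the computation of their coefficients are unrestricted.

**Corollary 5.1.** *If such a circuit applies an SPD matrix $M$ in depth $d$, then the nested stair with $d+1$ levels has condition number at most $\kappa(MS)$. It can be applied in depth $d+3$, or in depth $O(d+1)$ with $O(n)$ gates.*

*Proof.* Each output depends on at most $2^d$ inputs, so $M$ is $2^d$-sparse and Theorem 4.3 applies. The assembled nested stair has at most $3\cdot2^{d+1}<2^{d+3}$ blocks per row. The second implementation is the recursion (6). ∎

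The comparison also extends to whole PCG runs, including any benefit from eigenvalue clustering.

**Corollary 5.2.** *Suppose that $t$ iterations of PCG with an $s$-sparse SPD $M$, started at zero, reach relative $S$-norm error at most $\epsilon<1$ for every right-hand side. If $L\ge(3s)^t$, then a single application of $\Phi_{T_L,sym}^{-1}$ reaches relative error at most $\epsilon^2$. If $M_{ij}=0$ whenever $|i-j|>w$, then $L\ge t(w+1)$ suffices.*

*Proof.* Greenbaum [22] showed that the worst relative error after $t$ iterations equals $\min_\pi\max_{\mu}|\pi(\mu)|$. Here $\mu$ ranges over the eigenvalues of $MS$, and $\pi$ over polynomials of degree at most $t$ with $\pi(0)=1$.

Write the minimizer as $\pi(\mu)=1-\mu g(\mu)$ and put $M'=g(MS)M$. This matrix is symmetric, and the eigenvalues of $M'S$ lie in $[1-\epsilon,1+\epsilon]$. It is therefore SPD. It is also $s(3s)^{t-1}$-sparse, so Theorem 4.3 gives $\sigma_1\le\epsilon$.

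In the banded case, $M'_{ij}=0$ for $|i-j|\ge t(w+1)$, and Lemma 3.2 gives the same bound. Finally, by Lemma 3.1, the operator $I-\Phi_{T_L,sym}^{-1}S$ has $S$-norm $\sigma_1^2$. ∎

Lastly, we determine how much sparse preconditioning can achieve as the time step $h$ shrinks.

**Corollary 5.3.** *Let $S$ be given by (1). Suppose that, for a constant $c\ge1$,*

$$
\|A_k-I\|\le ch,\qquad\|B_k\|\le ch,\qquad c^{-1}I\preceq Q_k,R_k\preceq cI,\qquad nh\le c .
$$

*For $1\le s\le n$, the infimum of $\kappa(MS)$ over SPD $M$ with at most $sn$ nonzero blocks in total is $\Theta((n/s)^2)$, with constants depending only on $c$. A uniformly spaced nested stair attains this order.*

*Proof.* Let $\mathcal E(\lambda)=\sum_k\|\lambda_k-\lambda_{k+1}\|^2$. Products of consecutive $A_k$ have norm at most $e^{c^2}$. Back substitution and Cauchy–Schwarz therefore bound $n^{-1}\max_k\|\lambda_k\|^2$ by a constant times either $\|\lambda\|_S^2$ or $\mathcal E(\lambda)$. The same then holds for $h^2\sum_k\|\lambda_k\|^2$.

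Comparing terms in (1) now shows that the two forms agree up to constant factors. By (3) and (8), replacing one by the other changes each $\kappa_T$ and each $\kappa(MS)$ by a bounded factor. We may thus assume that $\|\lambda\|_S^2=\mathcal E(\lambda)$. With $t_{K+1}=n+1$ and $v_{K+1}=0$,

$$
\|v\|_{\hat S_T}^2=\sum_{j=1}^K\frac{\|v_j-v_{j+1}\|^2}{t_{j+1}-t_j}.
$$

*Upper bound.* Take $L=\max(1,\lfloor s/3\rfloor)$, so that $\Phi_{T_L}^{-1}$ has at most $sn$ nonzero blocks. Since $\max_j\|v_j\|^2\le n\|v\|_{\hat S_T}^2$ and $K\le n/L$, (8) gives $\kappa_{T_L}\le1+4(n/L)^2$.

*Lower bound.* We may assume $s\le n/32$. Given $M$, apply the rounding in Theorem 4.4 to $p_i=1/d_i$. Theorem 4.3 and (13) give $\kappa_T\le\kappa(MS)$ and $\sum_j\ell_j^2\le2sn$. In particular, each $\ell_j\le n/4$.

The gaps that start at or before $n/2$ therefore end by $3n/4$, and their total length is at least $n/4$. Summing over these gaps, Hölder's inequality gives

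$$
\sum\frac1{\ell_j}\ge\frac{(\sum\ell_j)^3}{(\sum\ell_j^2)^2}\ge\frac n{256s^2}.
$$

Take $v_j=(n+1-t_j)e$ for a unit vector $e$. Then $\|v\|_{\hat S_T}^2=n$, while $\|Jv\|_{\hat S_T}^2\ge(n/2)^2\sum1/\ell_j$. Hence $\kappa(MS)\ge n^2/(1024s^2)$. ∎

## VI. Conclusion and Future Work

For SPD block tridiagonal systems, nested stairs attain any condition number with at most six times the fewest nonzero blocks of any explicit SPD preconditioner. Under a row budget, uniformly spaced separators suffice. Under a total budget, a semidefinite program locates them.

The best constants remain open, as does a method for placing separators that is fast enough for real-time use. We have not studied rounding errors or measured GPU running times. It would also be useful to know whether the comparison extends to the scenario trees of stochastic control.

## References

[1] X. Bu and B. Plancher, "Symmetric stair preconditioning of linear systems for parallel trajectory optimization," arXiv:2309.06427, 2023.

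[2] E. Adabag, M. Atal, W. Gerard, and B. Plancher, "MPCGPU: Real-time nonlinear model predictive control through preconditioned conjugate gradient on the GPU," *ICRA*, 2024.

[3] S. Yang, T. Ohtsuka, B. Plancher, and C. N. Jones, "Polynomial and parallelizable preconditioning for block tridiagonal positive definite matrices in optimal control," arXiv:2503.15269, 2025.

[4] D. Heller, "Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems," *SIAM J. Numer. Anal.*, vol. 13, 1976.

[5] G. Rodrigue and D. Wolitzer, "Preconditioning by incomplete block cyclic reduction," *Math. Comp.*, vol. 42, 1984.

[6] R. Schwan, D. Kuhn, and C. N. Jones, "GPU-accelerated Cholesky factorization of block tridiagonal matrices," arXiv:2601.03754, 2026.

[7] G. E. Forsythe and E. G. Straus, "On best conditioned matrices," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[8] S. C. Eisenstat, J. W. Lewis, and M. H. Schultz, "Optimal block diagonal scaling of block 2-cyclic matrices," *Linear Algebra Appl.*, vol. 44, 1982.

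[9] A. van der Sluis, "Condition numbers and equilibration of matrices," *Numer. Math.*, vol. 14, 1969.

[10] J. Demmel, "Nearly optimal block-Jacobi preconditioning," *SIAM J. Matrix Anal. Appl.*, vol. 44, 2023.

[11] A. Greenbaum and G. H. Rodrigue, "Optimal preconditioners of a given sparsity pattern," *BIT*, vol. 29, 1989.

[12] W. Gao, Z. Qu, M. Udell, and Y. Ye, "Scalable approximate optimal diagonal preconditioning," arXiv:2312.15594.

[13] L. Yu. Kolotilina and A. Yu. Yeremin, "Factorized sparse approximate inverse preconditionings I. Theory," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

[14] I. E. Kaporin, "New convergence results and preconditioning strategies for the conjugate gradient method," *Numer. Linear Algebra Appl.*, vol. 1, 1994.

[15] M. J. Grote and T. Huckle, "Parallel preconditioning with sparse approximate inverses," *SIAM J. Sci. Comput.*, vol. 18, 1997.

[16] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

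[17] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.

[18] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *STOC*, 1992.

[19] E. de Klerk and F. Vallentin, "On the Turing model complexity of interior point methods for semidefinite programming," *SIAM J. Optim.*, vol. 26, 2016.

[20] P. E. Haxell, "A note on vertex list colouring," *Combin. Probab. Comput.*, vol. 10, 2001.

[21] J. Kleinberg and É. Tardos, "Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields," *J. ACM*, vol. 49, 2002.

[22] A. Greenbaum, "Comparison of splittings used with the conjugate gradient algorithm," *Numer. Math.*, vol. 33, 1979.
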